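\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsfonts}
\usepackage[round]{natbib}
\usepackage{hyperref}

\begin{document}

\title{A short proof of the exact error bound for physics-informed neural networks on Riccati equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A neural network that solves a differential equation is more useful when its error can be bounded from its residual alone. For the Riccati equation, Chantada et al.\ obtained an exact and arbitrarily tight bound of this kind by expanding the error in a series and estimating every term by strong induction. We give a shorter proof of their result, with the same constants and the same range of validity. An exponential substitution, normalized at the time where the error is wanted, turns their nonlinear expansion into the geometric series of one linear operator. The bound then follows from an estimate of the norm of that operator. The argument also shows that the series converges to the true error, and it gives a tighter bound under a weaker condition.
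\end{abstract}

\section{Introduction}
Physics-informed neural networks (PINNs) approximate the solution of a differential equation by making its residual small \citep{Lagaris,PINNs}. After training, the residual can be evaluated anywhere in the domain, but the error remains unknown. An \textit{a posteriori} bound controls the second in terms of the first.

For ODEs, the available pointwise bounds rely on: i) inverting a linear differential operator \citep{Liu}, ii) Lipschitz or one-sided Lipschitz constants \citep{Hillebrecht,Huseynov}, or iii) a series expansion of the error \citep{Chantada}. We are concerned with iii), whose main result is an exact bound for the Riccati equation. It has since been applied to cosmological matter perturbations \citep{GomezBachar}. The only proof that we know of is the original one. It substitutes an infinite series into the equation, reorders the resulting sums, bounds each term by strong induction on a quadratic recursion, and sums the tail. One must then check that the sum solves the equation and appeal to uniqueness, a step left implicit there. Related truncation bounds, also based on term-by-term estimates, exist for Volterra series \citep{Helie} and for Carleman linearization \citep{Forets}.

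Here we replace these steps with one use of the product rule and one norm estimate. No term of the recursion is estimated, and no limit is exchanged with a product, a derivative or an integral. The tools are classical. The exponential substitution is the usual linearization of the Riccati equation \citep{Reid}. Its normalization at the final time is that of invariant imbedding, where the Riccati solution is a reflection coefficient \citep{BellmanWing}. Solving such two-point problems by iteration is familiar from the Bremmer series \citep{Atkinson}. Our contribution is the observation that the terms of \citet{Chantada} are exactly those of such a linear iteration, so that their bound is its standard remainder estimate.

\section{Methodology}
\label{sec:methods}
We consider the Riccati equation
\begin{equation}
\label{eq:Riccati}
\frac{du}{dt}+C(t)u^2+B(t)u+A(t)=0,\qquad u(t_0)=u_0,
\end{equation}
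on $I=[t_0,t_1]$, where $A$, $B$ and $C$ are continuous, with real or complex values. The output of the network, $v$, may be any function in $C^1(I)$. Its residual is $r=\frac{dv}{dt}+Cv^2+Bv+A$, and its initial error is $\delta=u_0-v(t_0)$. Let $F_1=2Cv+B$ and $q(t)=\int_{t_0}^tF_1(s)\,ds$. Subtracting the equations for $u$ and $v$ shows that the error $\eta:=u-v$ obeys
\begin{equation}
\label{eq:error}
\frac{d\eta}{dt}+F_1\eta+C\eta^2=-r,\qquad \eta(t_0)=\delta.
\end{equation}
The terms of the expansion of \citet{Chantada} are defined, from known quantities only, by
\begin{subequations}
\label{eq:etas}
\begin{align}
\eta_0(t)&=e^{-q(t)}\left[\delta-\int_{t_0}^t r(s)e^{q(s)}ds\right],\\
\eta_j(t)&=-e^{-q(t)}\int_{t_0}^t C(s)\sum_{k=0}^{j-1}\eta_k(s)\,\eta_{j-1-k}(s)\,e^{q(s)}ds\qquad\forall j>0.
\end{align}
\end{subequations}

\subsection{The exact bound}
\label{sec:exact}
Write $\mathrm{Re}\,q=q_\uparrow+q_\downarrow$, with $q_\uparrow(t)=\int_{t_0}^t\max\{0,\mathrm{Re}\,F_1\}\,ds$ and $q_\downarrow(t)=\int_{t_0}^t\min\{0,\mathrm{Re}\,F_1\}\,ds$, and set
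\begin{equation}
R=\max_{t\in I}\left\{|\delta|e^{-q_\uparrow(t)}+\int_{t_0}^{t}|r(s)|e^{q_\downarrow(s)}ds\right\},\qquad
K=\max_{t\in I}\left\{|C(t)|e^{-q_\downarrow(t)}\right\}.
\end{equation}
The result of \citet{Chantada} that we prove is the following. \emph{For every $t\in I$ with $RK(t-t_0)<1$ and every integer $J\geq0$,}
\begin{equation}
\label{eq:exact}
|\eta(t)|\leq\mathcal{B}(t;J):=\left|\sum_{j=0}^J\eta_j(t)\right|+\frac{R\left[RK(t-t_0)\right]^{J+1}e^{-q_\downarrow(t)}}{1-RK(t-t_0)}.
\end{equation}
\emph{Moreover, $\eta(t)=\sum_{j=0}^{\infty}\eta_j(t)$, and $\mathcal{B}(t;J)\to|\eta(t)|$ as $J\to\infty$.}

The order can also be chosen from a tolerance $\varepsilon>0$. If $0<RK(t_1-t_0)<1$, the last term of Eq.~\eqref{eq:exact} is at most $\varepsilon$ on all of $I$ for every integer $J\geq0$ with
\begin{equation}
\label{eq:J}
J\geq\left\lceil\sup_{t_0<t\leq t_1}\frac{\ln\left\{\varepsilon R^{-1}\left[1-RK(t-t_0)\right]e^{q_\downarrow(t)}\right\}}{\ln\left[RK(t-t_0)\right]}-1\right\rceil.
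\end{equation}
If $RK=0$, that term vanishes.

\subsection{A tighter bound}
\label{sec:tight}
The proof is most easily written in terms of
\begin{equation}
\label{eq:rho}
\rho(t)=e^{-\mathrm{Re}\,q(t)}\left[|\delta|+\int_{t_0}^t|r(s)|e^{\mathrm{Re}\,q(s)}ds\right],\qquad
\kappa(t)=\int_{t_0}^t|C(s)|\rho(s)\,ds.
\end{equation}
It gives the following statement. \emph{If $\kappa(t)<1$, then $u$ exists on $[t_0,t]$ and, for every integer $J\geq0$,}
\begin{equation}
\label{eq:tight}
\left|\eta(t)-\sum_{j=0}^J\eta_j(t)\right|\leq\frac{\rho(t)\,\kappa(t)^{J+1}}{1-\kappa(t)}.
\end{equation}
This contains the result of Sec.~\ref{sec:exact}, because $\rho(t)\leq Re^{-q_\downarrow(t)}$ and $\kappa(t)\leq RK(t-t_0)$.

The right-hand side has this form because $\eta_j(t)=(PT^j1)(t)$ for two linear operators $P$ and $T$, which are bounded by $\rho$ and $\kappa$, respectively. Appendix~\ref{apx:eta} derives this identity and Appendix~\ref{apx:bound} deduces the bounds. Together they form the complete proof.

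\section{Results}
\label{sec:results}
We illustrate the operators, which are defined in Eq.~\eqref{eq:PT}, on two equations where everything can be computed by hand. In both we take $t_0=0$ and $v=0$, so that $\eta=u$.

The first is
\begin{equation}
\frac{du}{dt}-u^2=0,\qquad u(0)=a>0,
\end{equation}
with solution $a/(1-at)$. Here $(Pw)(s)=aw(0)$ and $(Tw)(s)=a(t-s)w(0)$, so $\eta_j(t)=a(at)^j$. Since $R=a$ and $K=1$, Eq.~\eqref{eq:exact} is an equality for every $J$, and the solution blows up when $RKt$ reaches $1$. Thus neither the remainder nor the threshold can be improved by a constant factor.

The second has a nonzero residual:
\begin{equation}
\frac{du}{dt}-u^2-1=0,\qquad u(0)=0,
\end{equation}
with solution $\tan t$. Now $(Pw)(s)=\int_0^sw\,d\sigma$ and $(Tw)(s)=\int_s^tPw\,d\sigma$. For $j=0,1,2$, the values of $(PT^j1)(t)$ are $t$, $t^3/3$ and $2t^5/15$, in agreement with Eqs.~\eqref{eq:etas}. Since $R=t_1$ and $K=1$, Eq.~\eqref{eq:exact} covers the whole domain when $t_1<1$. Since $\kappa(t)=t^2/2$, Eq.~\eqref{eq:tight} covers it when $t_1<\sqrt2$. The blow-up occurs at $\pi/2$.

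\section{Conclusions and future work}
At any fixed time, the error expansion for the Riccati equation is the geometric series of a linear operator. This gives the exact bound of \citet{Chantada} without any estimate on the nonlinear recursion, and it identifies $RK(t-t_0)$ as a bound on an operator norm.

The substitution is specific to quadratic nonlinearities. For a general smooth nonlinearity, the corresponding series is only formal. Appendix~\ref{apx:general}, which is not needed for the proof, shows that it can differ from the error and gives a condition under which the two agree. Matrix Riccati equations admit a similar linearization and would be a natural next case.

\appendix
\section{Solving for \texorpdfstring{$\eta(t)$}{eta(t)} with a linear equation}
\label{apx:eta}
Fix $t\in I$ such that $u$ exists on $[t_0,t]$. For continuous functions $w$ on $[t_0,t]$, define
\begin{equation}
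\label{eq:PT}
(Pw)(s)=e^{-q(s)}\left[\delta\,w(t_0)-\int_{t_0}^s re^{q}w\,d\sigma\right],\qquad
(Tw)(s)=-\int_s^tC\,Pw\,d\sigma.
\end{equation}
As is usual in perturbation theory \citep[see, e.g.,][]{Liu}, we mark the nonlinear term with a parameter $\lambda$. Suppose that
\begin{equation}
\label{eq:h}
h'+F_1h+\lambda Ch^2=-r,\qquad h(t_0)=\delta,
\end{equation}
and let $y(s)=\exp\left(-\lambda\int_s^tCh\,d\sigma\right)$, so that $y'=\lambda Chy$ and $y(t)=1$. By the product rule,
\[
(e^qhy)'=e^q\left(h'+F_1h+\lambda Ch^2\right)y=-re^qy.
\]
Integrating from $t_0$ gives $hy=Py$. Hence $y'=\lambda C\,Py$, and since $y(t)=1$,
\begin{equation}
\label{eq:linear}
y=1+\lambda Ty,\qquad h(t)=(Py)(t).
\end{equation}
We use this calculation twice.

First, let $\lambda$ be a formal variable and $h=\sum_{j\geq0}\lambda^j\eta_j$. This solves Eq.~\eqref{eq:h}, because Eqs.~\eqref{eq:etas} are the coefficients of that equation in integrated form. The calculation is valid for formal power series: derivatives, integrals, $P$ and $T$ act on each coefficient, and every coefficient of a product, or of the exponential of a multiple of $\lambda$, is a finite sum. Comparing coefficients in Eq.~\eqref{eq:linear} gives $y=\sum_{j\geq0}\lambda^jT^j1$, and then
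\begin{equation}
\label{eq:terms}
\eta_j(t)=(PT^j1)(t).
\end{equation}

Second, let $\lambda=1$ and $h=\eta$, which solves Eq.~\eqref{eq:h} by Eq.~\eqref{eq:error}. Now $y$ is an ordinary continuous function, and $y=1+Ty$ implies $y=\sum_{j=0}^JT^j1+T^{J+1}y$. Applying $P$, evaluating at $t$ and using Eq.~\eqref{eq:terms}, we obtain
\begin{equation}
\label{eq:remainder}
\eta(t)=\sum_{j=0}^J\eta_j(t)+(PT^{J+1}y)(t).
\end{equation}

\section{Obtaining the bounds}
\label{apx:bound}
Let $\|\cdot\|$ be the maximum norm on $[t_0,t]$, and suppose that $\kappa(t)<1$. Taking absolute values in Eq.~\eqref{eq:PT} gives
\[
|(Pw)(s)|\leq\rho(s)\|w\|,\qquad \|Tw\|\leq\kappa(t)\|w\|.
\]
From $y=1+Ty$ we get $\|y\|\leq1/[1-\kappa(t)]$. Therefore the last term of Eq.~\eqref{eq:remainder} has absolute value at most $\rho(t)\kappa(t)^{J+1}/[1-\kappa(t)]$, which is Eq.~\eqref{eq:tight}.

The existence of $u$ on $[t_0,t]$, assumed so far, is automatic. At any $s\leq t$ reached by the solution, Eq.~\eqref{eq:linear} with $s$ as the final time gives
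\begin{equation}
\label{eq:apriori}
|\eta(s)|\leq\frac{\rho(s)}{1-\kappa(s)}.
\end{equation}
Since $\kappa(s)\leq\kappa(t)<1$, the solution stays bounded, and so it continues up to $t$.

It remains to pass to the constants $R$ and $K$. As in the estimate of $\eta_0$ by \citet{Chantada}, we use that $q_\uparrow$ is non-decreasing:
\[
\rho(s)e^{q_\downarrow(s)}=|\delta|e^{-q_\uparrow(s)}+\int_{t_0}^s|r(\sigma)|e^{q_\downarrow(\sigma)}e^{q_\uparrow(\sigma)-q_\uparrow(s)}d\sigma\leq R.
\]
Hence $|C|\rho\leq RK$ and $\kappa(t)\leq RK(t-t_0)$. If $RK(t-t_0)<1$, the right-hand side of Eq.~\eqref{eq:tight} is therefore at most the last term of Eq.~\eqref{eq:exact}, and the triangle inequality proves Eq.~\eqref{eq:exact}. That term tends to zero as $J\to\infty$, so $\sum_{j=0}^J\eta_j(t)\to\eta(t)$ and $\mathcal{B}(t;J)\to|\eta(t)|$.

Finally, the same term vanishes at $t_0$. For $0<RK(t-t_0)<1$, it is at most $\varepsilon$ exactly when
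\[
(J+1)\ln\left[RK(t-t_0)\right]\leq\ln\left\{\varepsilon R^{-1}\left[1-RK(t-t_0)\right]e^{q_\downarrow(t)}\right\}.
\]
Dividing by the negative number $\ln[RK(t-t_0)]$ gives Eq.~\eqref{eq:J}. This proves all the statements of Sec.~\ref{sec:methods}.

\section{Summing the series in the general case}
\label{apx:general}
For $\frac{du}{dt}+f(u,t)=0$ with $f$ smooth, let $r=\frac{dv}{dt}+f(v,t)$ and $F_n=\frac1{n!}\partial_u^nf(v,t)$. The terms that \citet{Chantada} define in this setting are the coefficients of the formal solution $h=\sum_j\lambda^j\eta_j$ of
\begin{equation}
\label{eq:general}
h'+F_1h+\lambda G(\lambda h,t)h^2=-r,\qquad h(t_0)=\delta,\qquad G(z,t):=\sum_{n\geq2}F_n(t)z^{n-2}.
\end{equation}
Indeed, for $j>0$ the coefficient of $\lambda^j$ is their recursion,
\[
\eta_j'+F_1\eta_j=-\sum_{n=2}^{j+1}F_n\sum_{j_1+\dots+j_n=j+1-n}\eta_{j_1}\cdots\eta_{j_n},\qquad\eta_j(t_0)=0.
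\]

Smoothness alone does not imply $\eta=\sum_j\eta_j$. Take $f(u,t)=-e^{-1/u^2}$, with $f(0,t)=0$, together with $v=0$ and any real $u_0\neq0$. Then $r$ and all the $F_n$ vanish, so the series equals the constant $u_0$, whereas $\eta=u$ is strictly increasing.

Suppose instead that $f(v(t)+z,t)$ extends to a function that is continuous on $\{z\in\mathbb{C}:|z|<d\}\times I$ and holomorphic in $z$, and that $|G(z,t)|\leq M(t)$ there, with $M$ continuous. Define $\rho$ and $\kappa$ by Eq.~\eqref{eq:rho}, with $M$ in place of $|C|$. \emph{If $\rho<d(1-\kappa)$ on $I$, then $\eta=\sum_j\eta_j$ on $I$.}

To prove this, choose $\Lambda>1$ with $\Lambda\rho<d(1-\Lambda\kappa)$ on $I$, and let $\lambda$ be a complex number with $|\lambda|<\Lambda$. As long as $|h|<d/\Lambda$, the solution of Eq.~\eqref{eq:general} satisfies Eq.~\eqref{eq:error} with $C$ replaced by the continuous function $\lambda G(\lambda h(t),t)$, whose absolute value is at most $\Lambda M$. The proof of Eq.~\eqref{eq:apriori} used only Eq.~\eqref{eq:error}, so
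\[
|h|\leq\max_I\frac{\rho}{1-\Lambda\kappa}<\frac{d}{\Lambda}.
\]
Hence $h$ exists on all of $I$. When the right-hand side of an ODE is continuous, and holomorphic in the unknown and in a parameter, the solution is holomorphic in that parameter \citep[Ch.~1]{Coddington}. Thus $h(t)$ equals its Taylor series in $|\lambda|<\Lambda$. That series solves Eq.~\eqref{eq:general} formally, so its coefficients are the $\eta_j(t)$. Setting $\lambda=1$ gives the claim.

\begin{thebibliography}{13}

\bibitem[Atkinson(1960)]{Atkinson}
F.~V. Atkinson.
\newblock Wave propagation and the Bremmer series.
\newblock \emph{Journal of Mathematical Analysis and Applications}, 1:255--276, 1960.

\bibitem[Bellman and Wing(1975)]{BellmanWing}
R.~Bellman and G.~M. Wing.
\newblock \emph{An Introduction to Invariant Imbedding}.
\newblock Wiley, 1975.

\bibitem[Chantada et~al.(2024)]{Chantada}
A.~T. Chantada, P.~Protopapas, L.~Gomez~Bachar, S.~J. Landau, and C.~G. Sc\'occola.
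\newblock Exact and approximate error bounds for physics-informed neural networks, 2024.
\newblock arXiv:2411.13848.

\bibitem[Coddington and Levinson(1955)]{Coddington}
E.~A. Coddington and N.~Levinson.
\newblock \emph{Theory of Ordinary Differential Equations}.
\newblock McGraw-Hill, 1955.

\bibitem[Forets and Pouly(2017)]{Forets}
M.~Forets and A.~Pouly.
\newblock Explicit error bounds for Carleman linearization, 2017.
\newblock arXiv:1711.02552.

\bibitem[Gomez~Bachar et~al.(2025)]{GomezBachar}
L.~Gomez~Bachar, A.~T. Chantada, S.~J. Landau, C.~G. Sc\'occola, and P.~Protopapas.
\newblock Evolution of linear matter perturbations with error-bounded bundle physics-informed neural networks, 2025.
\newblock arXiv:2508.08443.

\bibitem[H\'elie and Laroche(2011)]{Helie}
T.~H\'elie and B.~Laroche.
\newblock Computation of convergence bounds for Volterra series of linear-analytic single-input systems.
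\newblock \emph{IEEE Transactions on Automatic Control}, 56(9):2062--2072, 2011.

\bibitem[Hillebrecht and Unger(2022)]{Hillebrecht}
B.~Hillebrecht and B.~Unger.
\newblock Certified machine learning: A posteriori error estimation for physics-informed neural networks, 2022.
\newblock arXiv:2203.17055.

\bibitem[Huseynov et~al.(2026)]{Huseynov}
I.~Huseynov, A.~Ahmadova, and A.~Bashirov.
\newblock Reliable error estimation for PINNs: Lower and upper a posteriori bounds, 2026.
\newblock arXiv:2606.12050.

\bibitem[Lagaris et~al.(1998)]{Lagaris}
I.~Lagaris, A.~Likas, and D.~Fotiadis.
\newblock Artificial neural networks for solving ordinary and partial differential equations.
\newblock \emph{IEEE Transactions on Neural Networks}, 9(5):987--1000, 1998.

\bibitem[Liu et~al.(2023)]{Liu}
S.~Liu, X.~Huang, and P.~Protopapas.
\newblock Residual-based error bound for physics-informed neural networks.
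\newblock In \emph{Uncertainty in Artificial Intelligence}, PMLR 216:1284--1293, 2023.

\bibitem[Raissi et~al.(2019)]{PINNs}
M.~Raissi, P.~Perdikaris, and G.~Karniadakis.
\newblock Physics-informed neural networks: A deep learning framework for solving forward and inverse problems involving nonlinear partial differential equations.
\newblock \emph{Journal of Computational Physics}, 378:686--707, 2019.

\bibitem[Reid(1972)]{Reid}
W.~T. Reid.
\newblock \emph{Riccati Differential Equations}.
\newblock Academic Press, 1972.

\end{thebibliography}
\end{document}
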